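# Bayesian Coresets: The Optimal Convergence Rate of Nonconvex Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a Bayesian coreset of size $k$ can be posed as least squares over non-negative $k$-sparse weights. Zhang, Khanna, Kyrillidis and Koyejo proved that an accelerated hard thresholding method converges linearly for this problem when the restricted condition number $\kappa$ is close to one. We determine the optimal rate. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every $\kappa<3+2\sqrt2$, and for larger $\kappa$ under a null space property, a new thresholding method reaches error $q^t\exp(O(t^{1/3}))$ after $t$ gradient evaluations, up to a multiple of the optimal residual. The bound is uniform in the dataset size, in $k$, and in the magnitudes of the optimal weights. We also prove a lower bound of $q^t\exp(\Omega(t^{1/3}))$ for all randomized working-set methods, so both terms of the rate are sharp.

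## 1 Introduction

A Bayesian coreset is a small weighted sample whose log-likelihood stands in for that of a large dataset (Campbell and Broderick, 2018, 2019). The usual constructions are iterative, and each iteration scans all of the data. Their cost is therefore governed by the number of scans needed for a given accuracy.

Zhang et al. (2021) treat the construction as a sparsity constrained problem and solve it by Automated Accelerated Iterative Hard Thresholding (A-IHT). Their Theorem 1 and Corollary 1 give linear convergence under the restricted isometry property (RIP). Write $\kappa_s$ for the condition number on $s$-sparse vectors, and $\delta_s=(\kappa_s-1)/(\kappa_s+1)$. Their contraction factor is at least $3(\kappa_{2k}-1)$, and it worsens as the momentum grows. A better factor is known for plain IHT. The factor $q$ of conjugate gradients is known for a momentum variant, but only after the support has been identified.

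We show that the factor $q$ can be approached globally, with no wait for the support, and we find the exact order of the resulting overhead.

| Guarantee | Condition | Contraction factor |
|---|---|---|
| Zhang et al. (2021) | needs at least $\delta_{2k}<1/7$ | at least $6\delta_{2k}/(1-\delta_{2k})$ |
| Zhao and Luo (2020) | $\delta_{3k}<0.618$ | $1.618\,\delta_{3k}$ |
| Mukhopadhyay and Mukherjee (2026) | $\delta_{3k}<0.236$ | near $q$, after a delay depending on the smallest weight |
| Theorem 1 | $\delta_{2k}<1/\sqrt2$ | any number above $q=\delta_{2k}/(1+\sqrt{1-\delta_{2k}^2})$ |

**Contributions.**

- We give a thresholding method with a finite momentum window. It uses one gradient per iteration and returns non-negative $k$-sparse weights.
- We prove that its error is $q^t\exp(O(t^{1/3}))$. A tuning-free variant also approaches the factor $q$.
- We prove a matching lower bound on coreset instances. In particular, no working-set method has a uniform bound of the form $\mathrm{poly}(t)\,q^t$.

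The upper bound concerns a new algorithm, not A-IHT itself. Its constants are large, so earlier bounds can be smaller for small $t$. We report no experiments.

## 2 Problem Formulation

Let the column $\Phi_i$ of $\Phi\in\mathbb R^{S\times n}$ hold the centered log-likelihood of observation $i$ at $S$ sampled parameters. Let $y=\sum_i\Phi_i$, and let $\mathcal K$ be the set of non-negative vectors with at most $k$ nonzero entries. Unmarked norms are Euclidean.

**The Bayesian Coreset Problem.** *Find*
$$w^*\in\arg\min_{w\in\mathcal K}f(w),\qquad f(w)=\|y-\Phi w\|^2 .$$

We use the notation
$$\epsilon=y-\Phi w^*,\qquad T=\operatorname{supp}(w^*),\qquad r(w)=\sqrt{f(w)},\qquad g(x)=\Phi^\top(y-\Phi x)=-\tfrac12\nabla f(x).$$
Our upper bounds hold for arbitrary $y$.

Let $\alpha_s,\beta_s$ be the best constants such that $\alpha_s\|x\|^2\le\|\Phi x\|^2\le\beta_s\|x\|^2$ for all $s$-sparse $x$, so that $\kappa_s=\beta_s/\alpha_s$. The algorithm receives estimates $0<\alpha<\beta$ of $\alpha_{2k},\beta_{2k}$. We rescale $(\Phi,y)$ so that $\alpha=1-\delta$ and $\beta=1+\delta$, and set
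$$\kappa=\frac\beta\alpha,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\frac{1-q}{2}=\frac1{\sqrt\kappa+1}.$$
Then $2/\delta=q+1/q$ and $\gamma\le\min\{1/2,\sqrt\alpha\}$.

## 3 Our approach

We describe the thresholding operator first, then the momentum, and then the complete method. The method keeps an *incumbent* in $\mathcal K$. To *offer* a vector of $\mathcal K$ means to make it the incumbent if its residual is smaller.

### 3.1 Iterative Thresholding

Let $\Pi$ be the Euclidean projection onto $\mathcal K$, which keeps the $k$ largest positive entries. Plain IHT is the update $w\leftarrow\Pi(w+g(w))$.

We also use a second operator. Fix an integer window length $L\ge6/\gamma^2$ and put $b=k/(4L)$. For $\Lambda>0$, the vector $\Psi_\Lambda(v)$ is defined as follows.

1. Entries $v_i>\Lambda$ are copied.
2. Over the other indices, sort the positive parts $v_i^+$. Let $\tau$ be the $(\lfloor b\rfloor+1)$-th largest, or $0$ if there is none.
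3. The $\lfloor b\rfloor$ largest become $v_i^+-\tau/2$, and the rest become $0$.

### 3.2 Accelerated Thresholding

**Momentum with a finite window.** Let $\omega_p=\sqrt{2/(L+1)}\,\sin\frac{\pi p}{L+1}$ for $1\le p\le L$, and $\omega_p=0$ for all other integers $p$. Put $\chi_l=\sum_p\omega_p\omega_{p+l}$. Then $\chi_0=1$, $0\le\chi_l\le1$, and $\chi_l=0$ for $l\ge L$.

Sums over even or odd $l$ will always range over $l\ge1$. Let $\rho$ be the smallest positive root of
$$P(z)=1+2\sum_{l\text{ even}}\chi_lz^l-\frac2\delta\sum_{l\text{ odd}}\chi_lz^l .$$
Lemma 2 shows that this root exists.

> **Algorithm 1: Momentum stage.** Input: the incumbent $w$, with $r=r(w)$.
>
> 1. Put $\lambda=12r/(\gamma^2\sqrt b)$. Obtain $x_0$ from $w$ by zeroing the entries that are at most $\lambda$. Put $x_j=x_0$ for $j<0$.
> 2. For $j=1,2,\dots$, compute
> $$v_j=\frac2\delta\sum_{l\text{ odd}}\chi_l\rho^l\big(x_{j-l}+g(x_{j-l})\big)-2\sum_{l\text{ even}}\chi_l\rho^lx_{j-l},\qquad x_j=\Psi_{\lambda\rho^j}(v_j).$$
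> Offer $\Pi(x_j)$. Stop if $\|x_j\|_0>2k$ or $r(\Pi(x_j))>35\rho^jr/\gamma^2$.

**Averaging between restarts.** A momentum stage may stop without progress. The next stage halves the residual in a bounded number of steps. With $\theta,\zeta$ as in Assumption 2 below, set
$$\Gamma=\frac{(\zeta+8)^2}{1-\theta},\qquad N=\big\lceil(28\Gamma/\gamma^2)^2\big\rceil .$$

> **Algorithm 2: Averaging stage.** Input: the incumbent $w$, with $r=r(w)$.
>
> 1. Put $x_0=w$ and $F(x)=f(x)+\frac{2r}{\gamma\sqrt{Nk}}\sum_ix_i$.
> 2. For $j=0,\dots,N-1$, put $h_j=2/(j+6)$ and compute
> $$s_j=\Pi\Big(w-\frac{\nabla F(x_j)}{12h_j}\Big),\qquad x_{j+1}=(1-h_j)x_j+h_js_j .$$
> 3. Offer $\Pi(x_N)$.

> **Algorithm 3: Windowed IHT (W-IHT).** Start from $w_0\in\mathcal K$ and repeat the following round, halting if the residual reaches zero. Each step starts from the current incumbent $w$.
>
> 1. Run Algorithm 1.
> 2. Offer $\Pi(w+g(w))$.
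> 3. Run Algorithm 2.

Each iteration evaluates one new gradient. We write $w_t$ for the incumbent after $t$ iterations.

**Time complexity analysis.** A gradient costs $O(nS)$, the momentum sum $O(nL)$, the selections $O(n\log k)$, and a residual $O(kS)$. For $L\le S$, an iteration has the same order of cost as one of A-IHT.

### 3.3 Theoretical Analysis of Convergence

**Assumption 1 (RIP).** $\alpha\le\alpha_{2k}$ and $\beta_{2k}\le\beta$.

**Assumption 2 (Robust null space property).** There are $\theta\in[0,1)$ and $\zeta\ge0$ such that, for all $v\in\mathbb R^n$ and all $|I|\le k$,
$$\|v_I\|_1\le\theta\|v_{I^c}\|_1+\zeta\sqrt k\,\|\Phi v\| .$$

When $\kappa<3+2\sqrt2$, Assumption 2 follows from Assumption 1 with constants depending only on $\kappa$ (Lemma 1). In that range, RIP of order $2k$ is the only hypothesis.

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $L\ge6/\gamma^2$ and every $t\ge0$, W-IHT satisfies*
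$$r(w_t)\le\max\big\{\phi_L^{\,t-CL}\,r(w_0),\ C\|\epsilon\|\big\},\qquad \phi_L=q\Big(1+\frac{30}{\gamma^3L^2}\Big)<1,$$
*and $\|w_t-w^*\|\le2r(w_t)/\sqrt\alpha$. The constant $C$ depends only on $\theta$, $\zeta$ and an upper bound for $\kappa$.*

A longer window improves the contraction factor but adds delay. Balancing the two gives the following bound.

**Corollary 1.** *Given $t\ge1$, take $L=\lceil6\gamma^{-2}t^{1/3}\rceil$ and $w_0=0$. There is $C'=C'(\kappa,\theta,\zeta)$ such that*
$$\|w_t-w^*\|\le q^te^{C't^{1/3}}\|w^*\|+C'\|\epsilon\| .$$

For comparison, the contraction factor of Zhang et al. is at least
$$2\Big(\frac{\beta_{2k}}{\alpha_{3k}}-1\Big)+\frac{\beta_{4k}-\alpha_{4k}}{\alpha_{3k}}\ \ge\ 3(\kappa_{2k}-1)\ \ge\ 12\,\frac{\sqrt{\kappa_{2k}}-1}{\sqrt{\kappa_{2k}}+1}.$$
It is below one only if $\kappa_{2k}<4/3$ and the momenta generated during the run are small enough.

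A-IHT needs no knowledge of the RIP constants. Appendix A recovers this feature at the price of a longer delay.

**Corollary 2.** *Suppose $\kappa_{2k}\le5$ and $L\ge70$. Algorithm 4, whose only parameters are $k$ and $L$, satisfies*
$$r(w_t)\le\max\{\phi^{\,t-CL^5}\|y\|,\ C\|\epsilon\|\}$$
*for some $\phi<1$ with $\phi\le\frac{\sqrt{\kappa_{2k}}-1}{\sqrt{\kappa_{2k}}+1}+\frac{C}{L^2}$. Here $C$ is an absolute constant.*

We now turn to optimality. A *working-set method of capacity $B$* is a possibly randomized algorithm, with unlimited computation, that accesses the data as follows.

- It knows $k$, $\kappa$, $\|y\|$ and all column norms.
- It may add indices to an initially empty set $W$ at any time, at most $B$ in total. It sees all inner products among $y$ and the columns in $W$.
- One *pass* shows it the inner products of all $n$ columns with $y$ and with every column in $W$.
- Its output is supported on $W$.

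A pass determines $\nabla f(x)$ for every $x$ supported on $W$. Hence $t$ iterations of IHT, A-IHT with or without de-bias steps, hard thresholding pursuit, greedy selection, or W-IHT form such a method, with $t$ passes and $B=O(kt)$.

**Theorem 2.** *Fix $\kappa>1$ and an integer $s\ge2$. There is $c=c(\kappa,s)>0$ with the following property. For all $t\ge1$, $k\ge3t+2$ and $B\ge1$, there is a distribution on instances satisfying*
$$y=\sum_i\Phi_i,\qquad\epsilon=0,\qquad1-\delta\le\alpha_{sk}\le\beta_{sk}\le1+\delta,$$
*on which the output $w$ of any working-set method with capacity $B$ and $t$ passes obeys*
$$\|w-w^*\|\ge c\,q^te^{ct^{1/3}}\|w^*\|$$
*with probability at least $0.99$.*

For $s>\kappa+1$ these instances satisfy Assumption 2, by Lemma 1. The two bounds therefore match for every $\kappa>1$. When $\epsilon=0$, the number of passes needed for relative error $\varepsilon$, in the worst case over $n$, $k$ and instances, is
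$$t_0+\Theta(t_0^{1/3}),\qquad t_0=\frac{\log(1/\varepsilon)}{\log(1/q)},\qquad\text{as }\varepsilon\to0 .$$

## 4 Related Work

IHT was analyzed under RIP by Blumensath and Davies (2009). The factor of Zhao and Luo (2020) rests on a tight thresholding inequality that also follows from Shen and Li (2018). Khanna and Kyrillidis (2018) and Sun et al. (2023) add momentum. The closest rate result is that of Mukhopadhyay and Mukherjee (2026), who obtain nearly the heavy-ball rate once the support is correct. Their bound on the waiting time grows with $\log(\|w^*\|/\min_{i\in T}|w_i^*|)$, so it is not uniform over $w^*$.

Lin and Xiao (2014) accelerate $\ell_1$ homotopy and improve the order of its dependence on the restricted condition number. Such order bounds do not identify the contraction factor. Liu and Barber (2018) and Axiotis and Sviridenko (2022) handle arbitrary condition numbers by returning $O(\kappa k)$ nonzeros, whereas our outputs have at most $k$.

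Several of our tools come from earlier work:

- Shrinking by half the threshold follows Liu and Barber (2018), and geometrically decreasing thresholds are standard in homotopy methods.
- The threshold $\delta_{2k}<1/\sqrt2$ and the argument for Lemma 1(a) are due to Cai and Zhang (2014).
- The weights $\chi_l$ are the Fejér–Korovkin coefficients. Our energy is in the spirit of the multiplier analysis of Lessard et al. (2016).
- Algorithm 2 is a regularized Frank–Wolfe method (see Jaggi, 2013).
- Charging iterations to coordinates of the solution appears in Bouchot et al. (2016).
- Theorem 2 starts from the classical chain construction (Nesterov, 2004), which gives $q^t$. The decoy columns that produce the extra factor are our addition.

## 5 Conclusion

Under RIP, the best uniform error of a working-set method for the coreset problem is $q^t\exp(\Theta(t^{1/3}))$, and a thresholding method with a momentum window of length about $t^{1/3}$ attains it. It remains open whether a tuning-free method attains the same second term, and how small the constants can be made.

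# Appendix

**Appendix Contents**

- Section A: the tuning-free algorithm.
- Section B: the lemmas behind Theorems 1 and 2.
- Section C: all proofs.

## A Automated Windowed IHT

The number $\|\Phi_1\|^2$ lies in $[\alpha_{2k},\beta_{2k}]$, so it fixes the scale. We try optimistic parameters first, and discard them when they fail to deliver the bound of Theorem 1. Let $C_0$ be the constant of that theorem for $\theta=0.98$, $\zeta=300$ and $\kappa\le5.6$.

> **Algorithm 4: Automated W-IHT.** Start with the incumbent $0$.
>
> 1. List the pairs $(\alpha,\beta)=\|\Phi_1\|^2\,(e^{-i/L^2},e^{j/L^2})$ with integers $i,j\ge1$ and $\beta/\alpha\le5.6$, in nondecreasing order of $\beta/\alpha$.
> 2. For each pair in turn, run W-IHT from the incumbent with $\theta=0.98$ and $\zeta=300$. Discard the pair as soon as, after some number $u$ of its iterations, the residual exceeds $\phi_L^{\,u-C_0L}$ times its starting value.

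If the list is exhausted, the incumbent stays fixed.

## B Theoretical Analysis

We first relate the two assumptions.

**Lemma 1.**

*(a) If Assumption 1 holds with $\delta<1/\sqrt2$, then Assumption 2 holds with $\theta=\delta/\sqrt{1-\delta^2}$ and $\zeta=6/(1-\theta)$.*

*(b) If $\alpha\le\alpha_{sk}\le\beta_{sk}\le\beta$ for an integer $s>\kappa+1$, then Assumption 2 holds with $\theta=\sqrt{\kappa/(s-1)}$ and $\zeta=\alpha^{-1/2}$.*

Assumptions 1 and 2 are in force for Lemmas 2–7. Put $M=(I-\Phi^\top\Phi)/\delta$. Every principal submatrix of $M$ of order at most $2k$ has norm at most one. For $w\in\mathcal K$ and $x\in\mathbb R^n$ we have
$$\|w-w^*\|\le 2r(w)/\sqrt\alpha\le2r(w)/\gamma,\tag{1}$$
$$r(\Pi(x))\le2\sqrt2\,\|x-w^*\|+\|\epsilon\|,\tag{2}$$
$$\delta M(w^*-x)=w^*-x-g(x)+\Phi^\top\epsilon.\tag{3}$$
Here (1) uses $\|\epsilon\|\le r(w)$, and (2) uses $\|\Pi(x)-x\|\le\|w^*-x\|$.

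The window costs only $O(1/L^2)$ in the contraction factor.

**Lemma 2.** *The root $\rho$ exists, and $\rho\le\phi_L\le1-\gamma$. The number $A=\frac2\delta\sum_{l\text{ odd}}\chi_l\rho^l$ lies in $[1,1/\gamma]$, and $\delta\le2\rho/\gamma$.*

In return, RIP is needed only on the joint support of $L$ consecutive errors. Put $M_l=I$ for even integers $l$ and $M_l=-M$ for odd ones.

**Lemma 3.** *Let $(d_j)_{-\infty<j\le J}$ satisfy $\sum_j\|d_j\|<\infty$. Suppose that any $L$ consecutive terms have joint support of size at most $2k$. Then the energy*
$$\mathcal E_j=\sum_{i,i'\le j}\chi_{|i-i'|}\langle d_i,M_{i-i'}d_{i'}\rangle$$
*satisfies $\mathcal E_j\ge0$ and $\|d_j\|\le\sqrt{\mathcal E_j}+\sqrt{\mathcal E_{j-1}}$ for all $j\le J$.*

The next two lemmas bound the energy added by thresholding.

**Lemma 4.** *Let $x=\Psi_\Lambda(v)$ and $U=\{i\in T:v_i\le\Lambda\}$. Then $0\le\tau\le\Lambda$, the entries of $x$ on $U$ lie in $[0,\Lambda]$, and*
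$$\langle w^*-x,v-x\rangle\le\tau\|w_U^*\|_1-\lfloor b\rfloor\tau^2/4 .$$

**Lemma 5.** *Let $u\ge0$ have at most $m$ nonzero entries. Let $z_j=\rho^{-j}u_{U_j}$ for arbitrary index sets $U_1,\dots,U_J$. If $\|z_j\|\le D$ for all $j$, then*
$$\sum_j\|z_j\|_1^2\le47mD^2/\gamma .$$

It follows that, above the noise level, a momentum stage can stop only after its threshold has swept past many of the optimal weights.

**Lemma 6.** *Let $\sigma=\gamma^2/3000$ and $\ell\ge1$. For a momentum stage with parameters $r$ and $\lambda$, put*
$$m=\sum_{i:\,w_i^*\le\lambda/\sigma}\min\Big\{1,\frac{w_i^*}{\lambda\rho^\ell}\Big\}.$$
*If $m\le\sigma b$ and $\|\epsilon\|\le\rho^\ell r/6$, then the stage does not stop at any step $j\le\ell$.*

The rest of each round separates the scales of successive stages.

**Lemma 7.** *Let $w\in\mathcal K$ and $r=r(w)>0$.*

*(a) We have $r(\Pi(w+g(w)))\le24\rho r/\gamma^2+5\|\epsilon\|$.*

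*(b) If $\|\epsilon\|\le r/\sqrt N$, then Algorithm 2 offers a vector with residual at most $r/2$.*

**The hard instance.** The notation from here to the end of this section is used only for Theorem 2. Put
$$J=3t+2,\qquad m=\lfloor k/J\rfloor,\qquad\eta=c_0J^{-2/3},\qquad\vartheta=2sJ\eta^2,\qquad\nu=\frac4{q^2(1-\delta)}.$$
Since $\vartheta\le2sc_0^2$ and $\vartheta^2=4s^2c_0^3\eta$, we can fix $c_0=c_0(\kappa,s)>0$ so that
$$\eta\le\tfrac1{16},\qquad\nu\eta\le2,\qquad\nu\vartheta\le\tfrac14,\qquad64\vartheta^2/q^4\le(1-\delta)\eta.\tag{4}$$
Write $q=e^{-\mu}$, put $c_1=\frac12\tanh(\mu/2)$, and define
$$\varrho=qe^{c_1\eta}\in[q,\sqrt q],\qquad\frac1{\delta'}=\frac{\varrho+\varrho^{-1}}2+\eta(\varrho^{-1}-\varrho)^2.\tag{5}$$

For a large integer $H$, divide the indices into the following classes:

- levels $X_1,\dots,X_J$, each of size $m$;
- decoy classes $D_1,\dots,D_J$, each of size $H$;
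- one blank class $O$ of size $H^2$.

Let $Q$ be the symmetric matrix with all diagonal entries equal to $-2\eta/m$, and with the following off-diagonal entries. Entries not listed are zero.

| Classes of $i,i'$ | $mQ_{ii'}$ |
|---|---|
| $X_j,X_j$ | $-2\eta$ |
| $X_j,X_{j-1}$ | $1/2$ |
| $X_j,X_{j-2}$ | $\eta$ |
| $D_j,X_{j-2}$, for $j\ge3$ | $\eta$ |
| $D_j,X_{j-1}$, for $j\ge3$ | $-\eta/\varrho$ |
| $D_j,D_j$ | $-\nu\eta^2$ |

Let $G=I-\delta'Q$. Let $w^*$ equal $\varrho^j/\sqrt m$ on $X_j$, and $0$ outside the levels. The coupling between $X_j$ and $X_{j-2}$ lets $w^*$ decay more slowly than $q^j$. The decoys $D_j$ prevent this coupling from exposing $X_j$ early.

**Lemma 8.** *The matrix $G$ is positive semidefinite. There is $\delta''<\delta$ such that $|x^\top Gx-\|x\|^2|\le\delta''\|x\|^2$ for all $sk$-sparse $x$. The vector $Gw^*$ is constant on each class and vanishes outside $X_1\cup X_2\cup X_{J-1}\cup X_J$.*

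## C Proofs

### C.1 Proof of Lemma 1

(a) It suffices to take for $I$ the positions of the $k$ largest entries of $v$ in absolute value. Put $u=v_I$ and $a=\max\{\|u\|_1,\|v_{I^c}\|_1\}/k$. Then $\|v_{I^c}\|_\infty\le a$ and $\|v_{I^c}\|_1\le ka$.

By Lemma 1.1 of Cai and Zhang (2014), a vector with these two bounds is the mean of a random $k$-sparse vector $z$, supported within its support, with $\|z\|_\infty\le a$. Thus RIP gives
$$\begin{aligned}4\delta\langle\Phi u,\Phi v\rangle&=\mathbb E\|\Phi((1+\delta)u+\delta z)\|^2-\mathbb E\|\Phi((1-\delta)u-\delta z)\|^2\\&\ge2\delta(1-\delta^2)\|u\|^2-2\delta^3ka^2 .\end{aligned}$$
Since $1-\delta^2\ge1/2$, we get $\|u\|^2\le\theta^2ka^2+6\|u\|\|\Phi v\|$, and hence $\|u\|\le\theta\sqrt k\,a+6\|\Phi v\|$. Therefore
$$\|u\|_1\le\theta\max\{\|u\|_1,\|v_{I^c}\|_1\}+6\sqrt k\,\|\Phi v\| .$$
Either value of the maximum gives the claim.

(b) Split $I^c$ into blocks $I_1,I_2,\dots$ of size $(s-1)k$, in decreasing order of $|v_i|$. Then $\sum_{j\ge2}\|v_{I_j}\|\le\|v_{I^c}\|_1/\sqrt{(s-1)k}$, so
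$$\sqrt\alpha\,\|v_I\|\le\|\Phi v_{I\cup I_1}\|\le\|\Phi v\|+\sqrt\beta\,\|v_{I^c}\|_1/\sqrt{(s-1)k}.$$
Multiply by $\sqrt{k/\alpha}$. ∎

### C.2 Proof of Lemma 2

For $1\le p\le L$ we have $\omega_{p-1}+\omega_{p+1}=2\cos\frac\pi{L+1}\,\omega_p$, so $\chi_1=\cos\frac\pi{L+1}$. The distance between $\omega$ and its shift by $l$ is $\sqrt{2(1-\chi_l)}$. The triangle inequality therefore gives
$$1-\chi_l\le l^2(1-\chi_1)\le5l^2/L^2 .$$

Put $h=30/(\gamma^3L^2)\le\gamma$ and $z=q(1+h)=\phi_L$. Then $z\le q+\gamma=1-\gamma$ and $z\le3q/2\le3\delta/2$. Comparing $P$ with the series in which every $\chi_l$ equals one,
$$P(z)\le\frac{(q-z)(q^{-1}-z)}{1-z^2}+\frac{10}{\delta L^2}\sum_{l\ge1}l^2z^l\le-h\,\frac{1-qz}{1-z^2}+\frac{20z}{\delta L^2\gamma^3}\le-h+h=0 .$$
As $P(0)=1$, there is a root in $(0,\phi_L]$.

From $P(\rho)=0$ we get
$$1\le A=1+2\sum_{l\text{ even}}\chi_l\rho^l\le\frac{1+\rho^2}{1-\rho^2}\le\frac1\gamma .$$
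The definition of $A$ also gives $A\le2\rho/(\delta\gamma)$, so $\delta\le2\rho/\gamma$. ∎

### C.3 Proof of Lemma 3

For $p\in\mathbb Z$, define
$$a_{p,j}=\sum_{i\le j,\ i\text{ even}}\omega_{i-p}d_i,\qquad a'_{p,j}=\sum_{i\le j,\ i\text{ odd}}\omega_{i-p}d_i,$$
$$\mathcal E_{p,j}=\|a_{p,j}\|^2+\|a'_{p,j}\|^2-2\langle a_{p,j},Ma'_{p,j}\rangle .$$
Expanding gives $\mathcal E_j=\sum_p\mathcal E_{p,j}$, with absolute convergence.

For fixed $p$, all these vectors are supported on one set $V$ of size at most $2k$. Let $M_V$ be the restriction of $M$ to $V\times V$, so that $\|M_V\|\le1$. Suppose $j$ is even; the odd case is symmetric. Then $a'_{p,j}=a'_{p,j-1}=:a'$, and
$$\mathcal E_{p,j}\ge\|a_{p,j}-M_Va'\|^2,\qquad\mathcal E_{p,j-1}\ge\|a_{p,j-1}-M_Va'\|^2 .$$
This proves non-negativity. Since $a_{p,j}-a_{p,j-1}=\omega_{j-p}d_j$, it also gives
$$\omega_{j-p}\|d_j\|\le\sqrt{\mathcal E_{p,j}}+\sqrt{\mathcal E_{p,j-1}} .$$
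Take $\ell_2$ norms over $p$ and use $\sum_p\omega_p^2=1$. ∎

### C.4 Proof of Lemma 4

The bounds on $\tau$ and $x_i$ are immediate. Copied entries contribute zero to the inner product.

If $\tau=0$, then $x_i=v_i^+$ on all other indices, and each contributes at most zero because $w_i^*\ge0$.

If $\tau>0$, there are exactly $\lfloor b\rfloor$ shrunken entries. Each has $v_i-x_i=\tau/2$ and $x_i\ge\tau/2$, so it contributes at most $\tau w_i^*/2-\tau^2/4$. Each zeroed entry contributes $w_i^*v_i\le\tau w_i^*$. ∎

### C.5 Proof of Lemma 5

We may assume $D>0$. For $a\in\mathbb Z$, let $n_a$ count the indices with $2^{a-1}<u_i\le2^a$, and let $s_{j,a}$ be the $\ell_1$ norm of $z_j$ on these indices. Counting entries gives one bound on $s_{j,a}$, and $\|z_j\|\le D$ gives another:
$$s_{j,a}\le\min\{n_a2^a\rho^{-j},\ 2D^22^{-a}\rho^j\}.$$

Fix $a,a'$ with $\bar n=n_a+n_{a'}>0$, and put $Y_j=\bar n\,2^{a+a'}\rho^{-2j}/(2D^2)$. Multiplying these bounds in pairs gives
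$$s_{j,a}s_{j,a'}\le2\bar nD^2\min\{Y_j,Y_j^{-1},2^{-|a-a'|}\}\le2\bar nD^2\,2^{-|a-a'|/2}\min\{Y_j,Y_j^{-1}\}^{1/2}.$$
The sequence $Y_j^{1/2}$ is geometric with ratio $1/\rho$. So the last factor sums over $j$ to at most $2/\gamma$. Consequently
$$\sum_j\|z_j\|_1^2\le\frac{4D^2}\gamma\sum_{a,a'}(n_a+n_{a'})2^{-|a-a'|/2}\le\frac{8(3+2\sqrt2)\,mD^2}\gamma\le\frac{47mD^2}\gamma .\qquad∎$$

### C.6 Proof of Lemma 6

Run the recursion for $\ell$ steps, ignoring the stopping tests. Put $R=2r/\gamma$ and $Z_0=R/\gamma$. Then
$$\|w-w^*\|\le R,\qquad\lambda^2b=36Z_0^2,\qquad\lambda^2m\le36\sigma Z_0^2\le R^2/4 .$$

**Supports.** Call an index $i\notin T$ *spurious at step $j$* if $v_{j,i}>\lambda\rho^j$. If no step has more than $b$ spurious indices, put $J=\ell$. Otherwise let $J$ be the first such step, and modify $x_J$ by zeroing all but $\lfloor b\rfloor+1$ of its spurious entries. This leaves $\langle w^*-x_J,v_J-x_J\rangle$ unchanged, since each affected term is zero both before and after. We will show that this second case cannot occur.

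The vector $x_0$ has at most $R^2/\lambda^2\le b$ nonzeros outside $T$. Each $x_j$ with $j\le J$ has at most $2\lfloor b\rfloor$ such nonzeros, with one more allowed for $x_J$. The integer $2L\lfloor b\rfloor$ is at most $k/2$, so $2L\lfloor b\rfloor+1\le k$. Lemma 3 therefore applies to
$$d_j=\rho^{-j}(w^*-x_j),\qquad j\le J .$$
Put $Z^2=\max\{Z_0^2,\mathcal E_0,\dots,\mathcal E_J\}$. Then $\|d_j\|\le2Z$ for $1\le j\le J$.

**Initial energy.** If $w_i\le\lambda$ and $w_i^*>2\lambda$, then $w_i^*\le2(w_i^*-w_i)$. The entries with $w_i^*\le2\lambda$ have squares summing to at most $4\lambda^2m$. Thus $\|d_0\|^2\le4R^2+4\lambda^2m\le5R^2$. All $d_j$ with $j\le0$ are multiples of the $2k$-sparse vector $d_0$, so
$$\mathcal E_0\le\Big(\sum_{j\le0}\|d_j\|\Big)^2\le5Z_0^2 .$$

**One step.** By (3), the definition of $v_j$, and $P(\rho)=0$,
$$\mathcal E_j-\mathcal E_{j-1}=\Big\langle d_j,\ d_j+2\sum_{l\ge1}\chi_lM_ld_{j-l}\Big\rangle=\rho^{-j}\big\langle d_j,\ v_j-x_j-A\Phi^\top\epsilon\big\rangle .$$
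Let $U_j=\{i\in T:v_{j,i}\le\lambda\rho^j\}$ and $z_j=\rho^{-j}w^*_{U_j}$. By Lemma 4, $z_{j,i}\le d_{j,i}+\lambda$ on $U_j$. By Lemmas 2 and 4, there is $\tau_j\in[0,\lambda]$ with
$$\mathcal E_j-\mathcal E_{j-1}\le\tau_j\|z_j\|_1-\lfloor b\rfloor\tau_j^2/4+3Z\rho^{-j}\|\epsilon\|/\gamma.\tag{6}$$

**Summation.** We bound every partial sum of (6). Split $z_j=z_j^{\rm s}+z_j^{\rm m}+z_j^{\rm l}$ according to the size of $w_i^*$.

*Small weights, $w_i^*\le\lambda\rho^\ell$.* These weights sum to at most $\lambda\rho^\ell m$. Hence
$$\lambda\sum_j\|z_j^{\rm s}\|_1\le\lambda^2m/\gamma\le36\sigma Z^2/\gamma .$$

*Large weights, $w_i^*>\lambda/\sigma$.* Each nonzero entry of $z_j^{\rm l}$ exceeds $\rho^{-j}\lambda/\sigma\ge2\lambda$, and so is at most $2d_{j,i}$. Hence
$$\lambda\sum_j\|z_j^{\rm l}\|_1\le\sigma\sum_j\rho^j\|z_j^{\rm l}\|^2\le16\sigma Z^2/\gamma .$$

*Medium weights, the rest.* There are at most $m$ of these. If there is at least one, then $b\ge1/\sigma$, so $\lfloor b\rfloor\ge b/2$. Maximizing over $\tau_j$ gives
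$$\tau_j\|z_j^{\rm m}\|_1-\lfloor b\rfloor\tau_j^2/4\le2\|z_j^{\rm m}\|_1^2/b ,$$
which also holds if there are none. Moreover $\|z_j^{\rm m}\|\le2Z+\lambda\sqrt m\le3Z$. By Lemma 5, the total is at most $846\sigma Z^2/\gamma$.

*Noise.* The total is at most $3Z\rho^{-\ell}\|\epsilon\|/\gamma^2\le ZZ_0/4$.

Adding the four contributions gives
$$Z^2\le5Z_0^2+(898\sigma/\gamma+1/4)Z^2\le5Z_0^2+0.4Z^2 .$$
So $Z\le3Z_0$, and $\|d_j\|^2\le36Z_0^2=\lambda^2b$ for $1\le j\le J$.

**Conclusion.** In the second case, the retained spurious entries would give $\|d_J\|^2>\lambda^2b$. So that case cannot occur, $J=\ell$, and no iterate was modified. For $j\le\ell$ we therefore have $\|x_j\|_0\le k+2b\le2k$ and $\|x_j-w^*\|\le12\rho^jr/\gamma^2$. By (2) and the bound on $\|\epsilon\|$, $r(\Pi(x_j))\le35\rho^jr/\gamma^2$. Neither stopping test is triggered. ∎

### C.7 Proof of Lemma 7

(a) Let $v=w+g(w)$, $w'=\Pi(v)$ and $V=T\cup\operatorname{supp}(w')$. Optimality of the projection gives $\|w'-v_V\|\le\|w^*-v_V\|$. Thus $\|w'-w^*\|\le2\|(v-w^*)_V\|$.

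Splitting two $2k$-sparse vectors into $k$-sparse halves shows that $|\langle u,Mu'\rangle|\le2\|u\|\|u'\|$. With (3), this gives
$$\|w'-w^*\|\le4\delta\|w-w^*\|+2\sqrt2\,\|\epsilon\| .$$
Hence $r(w')\le4\sqrt2\,\delta\|w-w^*\|+5\|\epsilon\|$. Now apply (1) and $\delta\le2\rho/\gamma$.

(b) Put $R=2r/\gamma$, $\xi=R/\sqrt N$ and $\Delta_j=F(x_j)-F(w^*)$. Then $\|\epsilon\|\le\xi$ and $F(x)=f(x)+\xi k^{-1/2}\sum_ix_i$.

The point $s_j$ minimizes $\langle\nabla F(x_j),s\rangle+6h_j\|s-w\|^2$ over $\mathcal K$. Comparing it with $w^*$ gives
$$\langle\nabla F(x_j),s_j-x_j\rangle\le-\Delta_j-\|\Phi(w^*-x_j)\|^2+6h_j(R^2-\|s_j-w\|^2).$$
Writing $s_j-x_j=(s_j-w)+(w-w^*)+(w^*-x_j)$ gives
$$\|\Phi(s_j-x_j)\|^2\le6\|s_j-w\|^2+6R^2+3\|\Phi(w^*-x_j)\|^2 .$$
Expand the quadratic $F$ at $x_j$ and use $h_j\le1/3$ to obtain
$$\Delta_{j+1}\le(1-h_j)\Delta_j+12h_j^2R^2 .$$
Since $\Delta_0\le r^2+\sqrt2\,\xi R\le48R^2/5$, induction gives $\Delta_j\le48R^2/(j+5)$. In particular $\Delta_N\le48\xi^2$.

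Put $u=x_N-w^*$, $a=\|\Phi u\|$ and $c=\|u_{T^c}\|_1/\sqrt k$. As $u_{T^c}\ge0$, Assumption 2 gives $\sum_iu_i\ge\sqrt k\,((1-\theta)c-\zeta a)$. Therefore
$$a^2-(2+\zeta)\xi a+(1-\theta)\xi c\le48\xi^2 .$$
Completing the square,
$$\big(a-(1+\zeta/2)\xi\big)^2+(1-\theta)\xi c\le(7+\zeta/2)^2\xi^2 .$$
It follows that $a\le(\zeta+8)\xi\le\Gamma\xi/8$ and $c\le\Gamma\xi$.

The block decomposition of Section C.1, with blocks of size $k$, gives
$$\|u\|\le(a+\sqrt2\,c)/\sqrt\alpha+c\le(a+2c)/\gamma .$$
By (2), $r(\Pi(x_N))\le7\Gamma\xi/\gamma=14\Gamma r/(\gamma^2\sqrt N)\le r/2$. ∎

### C.8 Proof of Theorem 1

Put $K=35/\gamma^2$, $K_1=24K/\gamma^2+1$ and $\Omega=4+\log_2(K_1/\sigma)$. Take
$$C=\max\Big\{6K_1,\ \sqrt N,\ \big(N+2+\gamma^{-1}\ln K\big)\big(1+4\Omega/\sigma\big)\Big\}.$$
This is nondecreasing in $\kappa$. The distance bound is (1). For the residual bound we may assume $r(w_t)>C\|\epsilon\|$, and then every earlier incumbent satisfies the same inequality.

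Let $p=1,\dots,\bar p$ be the rounds completed by time $t$. Write $r_p$ for the residual at the start of round $p$ and $\lambda_p$ for its threshold. Let $\ell_p$ be the step at which its momentum stage stops.

**Each round is charged to many weights.** After the momentum stage, the residual is at most $K\rho^{\ell_p-1}r_p$. By Lemma 7(a), after the plain step it is at most $(K_1-1)\rho^{\ell_p}r_p+5\|\epsilon\|$. This residual exceeds $6K_1\|\epsilon\|$, so $\|\epsilon\|\le\rho^{\ell_p}r_p/6$.

Since $\lambda_p$ is proportional to $r_p$, these bounds and Lemma 7(b) give
$$\lambda_{p+1}\le K_1\rho^{\ell_p}\lambda_p,\qquad\lambda_{p+1}\le\lambda_p/2.\tag{7}$$
The stage did stop at step $\ell_p$, so Lemma 6 forces
$$m_p:=\sum_{i:\,w_i^*\le\lambda_p/\sigma}\min\Big\{1,\frac{w_i^*}{\lambda_p\rho^{\ell_p}}\Big\}>\sigma b .$$

**Each weight has bounded total charge.** Fix $i\in T$. Let $p^*$ be the last completed round with $w_i^*\le\lambda_{p^*}/\sigma$; if there is none, $i$ contributes nothing. By (7), its contribution to $m_p$ for $p<p^*$ is at most
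$$\min\{1,\ (K_1/\sigma)\,2^{-(p^*-p-1)}\}.$$
Its contribution over all rounds is thus at most $\Omega$. Hence $\bar p\,\sigma b\le\Omega k$, that is, $\bar p\le4\Omega L/\sigma$.

**The rate.** Round $p$ uses $\ell_p+1+N$ iterations. At any time $j$ iterations into a round, the residual is therefore at most $K\rho^{j-N-2}r_p$. Multiplying over the rounds, and using $\ln(1/\rho)\ge\gamma$,
$$r(w_t)\le\rho^t\big(K\rho^{-N-2}\big)^{\bar p+1}r(w_0)\le\rho^{\,t-CL}r(w_0).$$
If $t\ge CL$, replace $\rho$ by $\phi_L\ge\rho$. If $t<CL$, the claim follows from $r(w_t)\le r(w_0)$. ∎

### C.9 Proof of Corollaries 1 and 2

For Corollary 1, the choice of $L$ gives
$$\phi_L^{\,t-CL}\le q^{\,t-CL}\exp\big(30t/(\gamma^3L^2)\big)=q^te^{O(t^{1/3})}.$$
This quantity is bounded uniformly in $t$. Now apply Theorem 1 with $r(0)\le\sqrt2\,\|w^*\|+\|\epsilon\|$.

For Corollary 2, there are at most $2L^4$ pairs, and each satisfies $6/\gamma^2\le70\le L$. Some pair satisfies Assumption 1 with $\beta/\alpha\le\kappa_{2k}e^{2/L^2}\le5.6$. By Lemma 1(a), it also satisfies Assumption 2 with $\theta=0.98$ and $\zeta=300$. Let $\phi$ be its factor $\phi_L$. The stated bound on $\phi$ follows from $q=\tanh(\frac14\ln\kappa)$.

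If this pair has been discarded by time $t$, then Theorem 1 gives $r(w_t)\le C_0\|\epsilon\|$. Otherwise every pair used so far has factor at most $\phi$, because $\phi_L$ increases with $\kappa$. A run of $u\ge1$ iterations passed its test at iteration $u-1$, and residuals never increase. So the run multiplied the residual by at most $\phi^{\,u-1-C_0L}$. Multiplying over the runs gives
$$r(w_t)\le\phi^{\,t-2L^4(C_0L+1)}\|y\| .\qquad∎$$

### C.10 Proof of Lemma 8

Given $x$, put $p_j=m^{-1/2}\sum_{i\in X_j}x_i$ and $e_j=m^{-1/2}\sum_{i\in D_j}x_i$, extended by zero to all $j\in\mathbb Z$. Let $x'$ be the part of $x$ outside the levels. Then $\|p\|^2+\|x'\|^2\le\|x\|^2$, and
$$x^\top Qx=\sum_jp_jp_{j+1}-\eta\sum_j(p_j-p_{j-2})^2+2\eta\sum_{j\ge3}e_j\Big(p_{j-2}-\frac{p_{j-1}}\varrho\Big)-\nu\eta^2\|e\|^2-\mathcal R.\tag{8}$$
Here $\mathcal R$ is a diagonal correction, and $0\le\mathcal R\le2\eta\|x'\|^2$ because $\nu\eta\le2$.

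**Semidefiniteness.** Maximizing over $e$ bounds the sum of the third and fourth terms of (8) by $4\|p\|^2/(q^2\nu)=(1-\delta)\|p\|^2$. Thus $Q\preceq(2-\delta)I\preceq\delta^{-1}I$.

We have $\cosh\mu=1/\delta$ and $c_1\sinh\mu=\sinh^2(\mu/2)=(1-\delta)/(2\delta)$. By (5) and the convexity of $\cosh$,
$$\frac1{\delta'}=\cosh(\mu-c_1\eta)+4\eta\sinh^2(\mu-c_1\eta)\ge\frac1\delta+3\eta\sinh^2\frac\mu2=\frac{1+\frac32(1-\delta)\eta}\delta.\tag{9}$$
In particular $\delta'<\delta$, so $G\succeq0$.

**RIP.** Let $x$ be $sk$-sparse, and put $E=\min_\pm\sum_j(p_j\pm p_{j+1})^2$. Then
$$\Big|\sum_jp_jp_{j+1}\Big|=\|p\|^2-\frac E2,\qquad\sum_j(p_j-p_{j-2})^2\le4E,$$
$$\|p\|_\infty^2\le\frac12\sum_j|p_{j+1}^2-p_j^2|\le\|p\|\sqrt E .$$
Since $m\ge k/(2J)$, sparsity gives $\eta\|e\|_1\le\sqrt\vartheta\,\|x'\|$. The third term of (8) therefore has absolute value at most
$$\frac{4\sqrt\vartheta}q\|x'\|\,\|p\|_\infty\le\frac{\|x'\|^2}2+\frac{8\vartheta}{q^2}\|p\|\sqrt E\le\frac{\|x'\|^2}2+\frac E4+\frac{64\vartheta^2}{q^4}\|p\|^2 .$$
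By (4), the second term has absolute value at most $E/4$, and the last two together at most $\frac38\|x'\|^2$. Adding these bounds,
$$|x^\top Qx|\le\big(1+(1-\delta)\eta\big)\|x\|^2 .$$
By (9), $\delta''=\delta'(1+(1-\delta)\eta)$ is less than $\delta$.

**The vector $Gw^*$.** It is constant on each class by symmetry. On $X_j$ with $3\le j\le J-2$, equation (5) says exactly that $\delta'Qw^*=w^*$. On $D_j$ with $j\ge3$, the entries of $Qw^*$ are proportional to $\varrho^{j-2}-\varrho^{j-1}/\varrho=0$. The classes $D_1$, $D_2$ and $O$ are not coupled to any level. ∎

### C.11 Proof of Theorem 2

Assign the indices to the classes uniformly at random. Choose $\Phi$ with $\Phi^\top\Phi=G$, and put $y=\Phi w^*$. Then $w^*\in\mathcal K$ is the unique optimum, and $\epsilon=0$. We prove the bound for this instance first, and enforce $y=\sum_i\Phi_i$ at the end. By conditioning on its random bits, we may assume that the method is deterministic.

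**What a pass reveals.** For $0\le\ell\le t$, let $\mathcal P_\ell$ be the labeled partition with the following cells:

- each class $X_j$ or $D_j$ with $j\le\ell+1$ or $j>J-2\ell$, which we call *open*;
- the *mixed* cell $X_{\ell+2}\cup D_{\ell+2}$;
- one *dark* cell, containing $O$ and everything else.

This is well defined because $J=3t+2$, and $\mathcal P_{\ell+1}$ refines $\mathcal P_\ell$. After $\ell$ passes we give the method $\mathcal P_\ell$ for free. We also tell it the class of each index that it adds. An addition made after exactly $\ell$ passes is *good* if the index lies in an open class, in $D_{\ell+2}$, or in $O$.

Suppose that all additions before pass $\ell+1$ were good. Then each row of $G$ indexed by $W$ is constant, off the diagonal, on each cell of $\mathcal P_{\ell+1}$. Indeed, the only coupling from $W$ to a class that is not open in $\mathcal P_{\ell+1}$ runs from $X_{\ell+1}$ to $X_{\ell+3}$ and $D_{\ell+3}$, and it has the same value on both.

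By Lemma 8, $\Phi^\top y$ is determined by $\mathcal P_1$. The column norms are all equal, and $\|y\|$ is fixed. So, while additions are good, the partitions and the classes of the added indices determine everything that the method sees.

Given this information, the classes of the indices outside $W$ are arranged uniformly within each cell. The next addition therefore fails to be good with probability at most
$$\max\Big\{\frac m{H-B},\ \frac{J(m+H)}{H^2-B}\Big\}.$$
For large $H$, a union bound shows that all additions are good with probability at least $0.99$.

On that event, the output $w$ vanishes on $X_{t+2}$. We have $\|w^*\|\le\varrho/\sqrt{1-\varrho^2}$, $\varrho\in[q,\sqrt q]$ and $\eta t\ge c_0t^{1/3}/3$. Hence
$$\|w-w^*\|\ge\varrho^{t+2}\ge q\sqrt{1-q}\;q^te^{c_0c_1t^{1/3}/3}\,\|w^*\| .$$

**Conversion to a coreset instance.** Write $\Phi_0=-y$; this vector is not itself a column. For a large integer $H'$, take orthonormal vectors $u_{i,a}$, with $0\le i\le n$ and $1\le a\le H'$, that are orthogonal to all columns of $\Phi$. Append the columns
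$$\Phi_{i,a}=-\frac{\Phi_i}{H'}+u_{i,a}-\frac1{H'}\sum_{a'}u_{i,a'} .$$
The old and new columns together sum to $y$. Their Gram matrix differs entrywise from $G\oplus I$ by $O(1/H')$. Since $\delta''<\delta$, RIP of order $sk$ holds with constants $1\pm\delta$ once $H'$ is large. The optimum is $w^*$ padded with zeros. An isometry into the zero-sum hyperplane makes all columns centered without changing any inner product.

A method for the enlarged instance can be simulated on the original one, with the same capacity and number of passes, by adding $i$ to $W$ whenever it adds $i$ or $(i,a)$ with $i\ge1$. All the norms and inner products that it is entitled to see are then computable. With probability at least $0.99$ its output again vanishes on $X_{t+2}$, and the same bound follows. ∎
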